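# The Approximability Threshold of Two-Stage Stochastic Integer Programs with Capacity Recourse and Random Availability

Claude

*Autonomous unpublished manuscript*

We determine how much single-scenario inequalities achieve, and whether any efficient method achieves more, for two-stage stochastic integer programs in which the first stage buys units of capacity and each scenario specifies which resource, if any, each unit supplies. The recourse functions come from an arbitrary family of finite-valued, nonincreasing, coordinatewise convex functions with bounded increments. We treat the minimization of nonnegative costs and the maximization of savings under cardinality budgets. For each family and each objective, a Poisson constant defined from individual scenarios equals the worst-case gap of the single-scenario relaxation (for budgets, in the limit of large budgets). Rounding attains this constant up to any $\varepsilon>0$ whenever the relaxation is tractable, and improving on it is NP-hard. We compute the constant for two classes of stochastic single-node flow problems. For such problems with hard demands and nonnegative costs, we also prove that the gap is at most $\ln|\Omega|+11$, where $\Omega$ is the scenario set. The proof gives a randomized $(\ln\Delta+12)$-approximation for covering integer programs with at most $\Delta$ nonzeros per column.

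**Keywords:** stochastic mixed-integer programming, single-scenario inequalities, integrality gap, hardness of approximation

## 1. Introduction and Background

A two-stage stochastic mixed-integer program (SMIP) chooses a decision $x$, observes a scenario $\omega$ from a finite set $\Omega$, and then chooses a recourse action $y^\omega$. Its extensive form is

$$\min\Big\{c^{\mathrm T}x+\sum_{\omega\in\Omega}\Pr(\omega)(q^\omega)^{\mathrm T}y^\omega \;\Big|\; (x,y^\omega)\in Z^\omega\ \ \forall\,\omega\in\Omega\Big\},$$

where each $Z^\omega$ is a mixed-integer set. Replacing every $Z^\omega$ by its convex hull gives the *single-scenario relaxation*. Its value is the limit of what deterministic polyhedral theory can deliver when applied one scenario at a time. It is also the bound computed by dual decomposition [6] and by Lagrangian cuts [9].

Mildebrath, Gonzalez, Hemmati and Schaefer [22] studied the strength of single-scenario inequalities through the *stochastic single-node flow (SNF) polytope*, the convex hull of

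$$\Big\{x\in\{0,1\}^N,\ (y^\omega)_{\omega\in\Omega}\;\Big|\;\sum_{i\in N^+}y_i^\omega-\sum_{i\in N^-}y_i^\omega\ge d^\omega,\ \ 0\le y_i^\omega\le u_i^\omega x_i\ \ \forall\,i,\omega\Big\},\tag{1}$$

where $N^+$ and $N^-$ partition the arc set $N$. They characterized the single-scenario inequalities that define facets, and proposed looking for inequalities that couple several scenarios. Karagoz, Mildebrath and Schaefer [19] extended the characterization to general SMIPs.

Two quantitative questions lie behind this work. How good is the bound given by all single-scenario inequalities together? Can multi-scenario inequalities, or any other efficient method, guarantee a better one? Dey, Molinaro and Wang [11] answered the first question for the classes of all packing and all covering SMIPs. We answer both questions separately for every family of capacity recourse functions, in a model where the availability of first-stage units is random.

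The closest results concern coverage problems. Feige [14] proved that $1-1/e$ is the threshold for maximum coverage. Following [4, 13], Barman, Fawzi and Fermé [3] considered rewards that are a concave function $\varphi$ of one count. They attained the ratio $\inf_a \mathbb E\varphi(\mathrm{Poisson}(a))/\varphi(a)$, and proved it optimal when $\varphi(a)=o(a)$. Such ratios are versions of the correlation gap [1, 5]. These objectives are all submodular, as are those treated by the symmetry gap [28]. A recourse function, in contrast, depends on several resources, which may be complements. This already happens in (1) when $N^+$ and $N^-$ are both nonempty. For constraint satisfaction problems of bounded arity, Raghavendra [25] related semidefinite gaps to Unique Games hardness, and Ghosh and Tulsiani [15] showed that the analog of the single-scenario relaxation is optimal among polynomial-size linear programs. In our setting, a scenario may involve arbitrarily many variables.

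Our contributions are the following.

1. For every family of recourse functions satisfying (A1)–(A3) below, we express the worst-case single-scenario gap of the cost problem, and its large-budget limit for the budget problem, as Poisson constants. Rounding attains them up to $\varepsilon$ for tractable families, and beating them is NP-hard (Theorem 1). The case of one resource contains the hardness theorem of [3] and removes its growth assumption.
2. We compute the threshold for two classes of budgeted problems over (1), with arcs in both directions and nonpositive demands (Corollary 2).
3. For (1) with arbitrary demands and nonnegative costs, we bound the gap by $\ln|\Omega|+11$ (Theorem 2). For covering integer programs, the proof improves the ratio $\ln\Delta+\ln\ln\Delta+O(1)$ of Chekuri and Quanrud [7] (see also [8]) to $\ln\Delta+12$. This matches Chvátal's ratio for set cover [10] up to an additive constant.

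## 2. Capacity Programs and Their Poisson Constants

Fix a number $r$ of *types*, and write $[r]=\{1,\dots,r\}$. A *template* is a function $Q:\mathbb Z^n_+\to\mathbb Q$, together with a type $t(i)\in[r]$ for each *resource* $i\in[n]$, such that

- (A1) $Q$ is nonincreasing;
- (A2) $Q(\chi+2e_i)-2Q(\chi+e_i)+Q(\chi)\ge0$ for all $\chi$ and $i$;
- (A3) the increments $Q(\chi)-Q(\chi+e_i)$ are bounded.

Here $Q(\chi)$ is the recourse cost when $\chi_i$ units of resource $i$ are available. We call $f=Q(0)-Q$ the *savings* of $Q$.

Let $\mathcal Q$ be any family of templates. It may be infinite, and $n$ may vary within it. A *scenario system* over $\mathcal Q$ consists of a set $J=J_1\cup\dots\cup J_r$ of first-stage variables, partitioned by type, and an explicit list of scenarios. Scenario $\omega$ has a rational probability, a template $Q^\omega\in\mathcal Q$, and a 0/1 *availability matrix* $A^\omega$. Each column of $A^\omega$ has at most one nonzero entry, and $A^\omega_{ij}=1$ is allowed only if $j\in J_{t(i)}$. In that case we say that $j$ is *assigned* to resource $i$.

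We study a cost problem and a budget problem:

$$\min\Big\{c^{\mathrm T}x+\sum_\omega\Pr(\omega)\,Q^\omega(A^\omega x)\;\Big|\;x\in\mathbb Z_+^J\Big\},\tag{C}$$

$$\max\Big\{g(x):=\sum_\omega\Pr(\omega)\,f^\omega(A^\omega x)\;\Big|\;x\in\mathbb Z_+^J,\ \ x(J_t)\le k_t\ \ \forall\,t\in[r]\Big\}.\tag{B}$$

Here $x(J_t)=\sum_{j\in J_t}x_j$, and the $k_t$ are integers. Whenever we discuss (C), we assume that $c>0$ and that all templates are nonnegative.

Each template has two extensions to $a\in\mathbb R^n_+$:

$$\hat Q(a)=\inf\{\mathbb E_\mu Q\mid \mu\text{ is a finitely supported distribution on }\mathbb Z_+^n\text{ with mean }a\},\qquad \tilde Q(a)=\mathbb E\,Q(\Pi(a)),$$

where $\Pi(a)$ has independent Poisson coordinates with means $a_i$. Put $\hat f=Q(0)-\hat Q$ and $\tilde f=Q(0)-\tilde Q$. Both are nonnegative and nondecreasing, and $\hat f$ is concave. If $f$ has increments at most 1, then $\tilde f$ is 1-Lipschitz in the $\ell_1$ norm $|\cdot|$.

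The convex envelope of $x\mapsto Q(Ax)$ over $\mathbb Z_+^J$ is $\hat Q(Ax)$. Indeed, given $\mu$ with mean $Ax$, one can distribute the units of each resource at random among its assigned variables, in proportion to $x$. The single-scenario relaxation therefore replaces $Q^\omega$ and $f^\omega$ by $\hat Q^\omega$ and $\hat f^\omega$, and lets $x$ be real. The budgets are kept outside the convexification. We write $z^*$ for the optimal value and $\hat z$ for the value of the relaxation.

For $\lambda\in\mathbb R^r_+$, let $\lambda\circ a$ be obtained by multiplying each coordinate of type $t$ by $\lambda_t$.

**Definition 1.** The constant $\alpha(\mathcal Q)\in[1,\infty]$ is the infimum of the numbers $\rho\ge1$ for which some random vector $\Lambda\in\mathbb R^r_+$ satisfies

$$\mathbb E\Lambda_t\le\rho\ \ \forall\,t,\qquad \mathbb E\,\tilde Q(\Lambda\circ a)\le\rho\,\hat Q(a)\ \ \forall\,Q\in\mathcal Q,\ a\ge0.\tag{2}$$

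The constant $\beta(\mathcal Q)$ is the largest $\rho\in[0,1]$ such that $\tilde f\ge\rho\hat f$ for every template in $\mathcal Q$.

Neither constant refers to an extensive form. The next proposition shows why the Poisson distribution appears in both upper and lower bounds.

**Proposition 1.** Let $f$ be the savings of a template.

(a) If $X$ is obtained by rounding the coordinates of $a$ up or down independently, with $\mathbb EX=a$, then $\mathbb Ef(X)\ge\tilde f(a)$.

(b) Suppose $f$ has increments at most 1. Let $\chi=\sum_jz_j\xi_j$ be a finite sum with $z_j\in\mathbb Z_+$, where the $\xi_j\in\{0,e_1,\dots,e_n\}$ are independent and $\Pr(\xi_j\ne0)\le u$. Then $\mathbb Ef(\chi)\le\tilde f(\mathbb E\chi)+u\,|\mathbb E\chi|$.

*Proof.* Say that $U$ is *more spread* than $U'$ if $\mathbb Eh(U)\le\mathbb Eh(U')$ for every concave $h$. This order is preserved by independent sums. By (A2), replacing one of several independent integer coordinates by a more spread one does not increase the expectation of $f$.

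For (a), a concave function on $\mathbb Z_+$, interpolated linearly, satisfies $\mathbb Eh(X_i)=h(a_i)\ge\mathbb Eh(\Pi(a_i))$.

For (b), Bernoulli and Poisson variables with mean $v$ can be coupled at expected distance $2(e^{-v}-1+v)\le v^2$. Giving their units the same independent random resources couples $\xi_j$ with $\Pi(\mathbb E\xi_j)$ at expected distance at most $u|\mathbb E\xi_j|$. Replacing every $\xi_j$ in this way changes $\mathbb Ef$ by at most $u|\mathbb E\chi|$ and makes the coordinates independent. Finally, by Jensen's inequality, $z\Pi(v)$ is more spread than a sum of $z$ independent copies of $\Pi(v)$, which is distributed as $\Pi(zv)$. □

The function $g$ in (B) is itself the savings of a template. Since $A\Pi(x)$ is distributed as $\Pi(Ax)$, we have $\tilde g(x)=\sum_\omega\Pr(\omega)\tilde f^\omega(A^\omega x)$. Independent rounding [24] can be made to respect budgets as follows.

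**Proposition 2.** Let $G:\mathbb R^J_+\to\mathbb R_+$ be concave and nondecreasing. Suppose that $G\ge g$ on $\mathbb Z^J_+$ and $\tilde g\ge\beta G$ for some $\beta\in[0,1]$. Let $\delta\in(0,1)$, and let $\bar x\ge0$ satisfy the budgets and be integral on each type with $k_t<r/\delta^3$. Then one can sample in polynomial time a feasible solution of (B) with expected value at least $(\beta-2\delta)G(\bar x)$. The solution is binary if $\bar x\le1$.

*Proof.* Call type $t$ large if $k_t\ge r/\delta^3$. Multiply $\bar x$ by $1-\delta$ on the large types, and round independently to obtain $X$. Proposition 1(a) and the properties of $G$ give $\mathbb Eg(X)\ge\beta(1-\delta)G(\bar x)$. Output $X$, except on the event $E$ that a budget is exceeded, when we output 0.

By Chebyshev's inequality, the probability that $X(J_t)\ge k_t$ for some large $t$ is at most $\sum_{t\text{ large}}1/(\delta^2k_t)\le\delta$. Each $X_j$ varies by at most one, so $\Pr(E\mid X_j)\le\delta$. Hence $\Pr(E)\le\delta$ and $\mathbb E[X\mathbf 1_E]\le\delta\bar x$. By Jensen's inequality,

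$$\mathbb E[g(X)\mathbf 1_E]\le\mathbb E[G(X)\mathbf 1_E]+(\delta-\Pr(E))G(0)\le\delta\,G\big(\mathbb E[X\mathbf 1_E]/\delta\big)\le\delta G(\bar x).\qquad\square$$

## 3. Generality of Capacity Programs

Assumptions (A1)–(A3) hold for two standard kinds of second stage.

*Continuous recourse.* Let $Q(\chi)=\min\{q^{\mathrm T}y\mid T\chi+Wy\ge h\}$ with rational data, where $T\ge0$ and $Q(0)$ is finite. By duality, $Q$ is a maximum of finitely many nonincreasing affine functions, so it is a template. There is no restriction on $W$.

*Binary first stage with mixed-integer recourse.* Let $Q_0:\{0,1\}^n\to\mathbb Q$ be any nonincreasing function. For example, $Q_0$ may be the value of a mixed-integer second stage in which the first stage appears only in variable upper bounds, provided that this value is always finite. Then $Q(\chi)=Q_0(\min\{\chi,\mathbf 1\})$ is a template. For such templates, restricting (C) or (B) to binary $x$ loses nothing.

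The polytope (1) with nonpositive demands is of the first kind. There are two types, $N^+$ and $N^-$, and the template is the optimal flow cost with capacities $u_i\chi_i$. Assigning an arc to resource $i$ gives it that resource's capacity and unit cost in the given scenario. An unassigned arc is one that is too expensive to use. Thus, for binary $x$, scenario systems over these templates are stochastic SNF problems.

Call $\mathcal Q$ *tractable* if its templates can be evaluated, and its relaxations solved (also with some variables fixed), in polynomial time. Every finite family of templates that are value functions of rational mixed-integer programs is tractable. Evaluation is an integer program in fixed dimension [20], and each $\hat Q$ is a fixed polyhedral function [21], so the relaxation is a linear program of polynomial size.

## 4. Main Result and Corollaries

**Theorem 1.** Let $\mathcal Q$ be any family of templates, nonnegative in the statements about (C). Write $\alpha=\alpha(\mathcal Q)$ and $\beta=\beta(\mathcal Q)$.

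1. *Gap.* The least $\rho\in[1,\infty]$ such that $z^*\le\rho\hat z$ on all instances of (C) is $\alpha$. The largest $\rho\le1$ such that $z^*\ge\rho\hat z$ on all instances of (B) with budgets at least $k$ tends to $\beta$ as $k\to\infty$.
2. *Algorithm.* If $\mathcal Q$ is tractable, then for each $\varepsilon>0$ there are randomized polynomial-time algorithms with expected ratio $\alpha+\varepsilon$ for (C) and $\beta-\varepsilon$ for (B). If $\mathcal Q$ is also finite, they can be made deterministic.
3. *Hardness.* It is NP-hard to approximate the optimal value of (C) within any constant $\rho\in[1,\alpha)$, or that of (B) within any constant $\rho\in(\beta,1]$.

The statements about (B) also hold when $x$ must be binary. In that case, Part 1 holds whether the scenarios are convexified over $\mathbb Z^J_+$ or over $\{0,1\}^J$.

*Proof.* See Appendix A. □

The first consequence concerns the search for multi-scenario inequalities.

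**Corollary 1.** Unless P = NP, no valid bound computable in polynomial time has a worst-case ratio better than $\alpha(\mathcal Q)$ for (C) or $\beta(\mathcal Q)$ for (B). In particular, this holds for every polynomial-time solvable relaxation obtained by adding multi-scenario inequalities.

*Proof.* Such a bound would approximate the optimal value within a ratio excluded by Part 3. □

**Example 1.** Let $\mathcal Q$ consist of the template with $Q(0)=3$ and $Q(\chi)=1$ for $\chi\ge1$. Then (2) requires $1+2\mathbb Ee^{-\Lambda a}\le\rho(1+2(1-a)^+)$. At $a=1$, Jensen's inequality gives $\rho\ge1+2e^{-\rho}$. For such $\rho$, the constant $\Lambda=\rho$ works for all $a$, by convexity and monotonicity. Thus $\alpha=1.463\ldots$, the constant found by Guha and Khuller [16] for facility location. Similarly, for one resource with savings $\varphi$, the constant $\beta$ is the ratio of [3].

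We now apply Theorem 1 to an objective that is not submodular. In the *budgeted SNF problem*, flow on an arc of $N^-$ earns $q_i^\omega\ge0$ per unit, and flow on an arc of $N^+$ costs $q_i^\omega\ge0$ per unit. We maximize expected profit over (1), opening at most $k^+$ arcs of $N^+$ and $k^-$ arcs of $N^-$.

We say that a class of such problems has *threshold* $\beta$ if its single-scenario gap tends to $\beta$ for large budgets, it has a randomized polynomial-time $(\beta-\varepsilon)$-approximation for every $\varepsilon>0$, and every constant ratio above $\beta$ is NP-hard.

**Corollary 2.** Consider the budgeted SNF problems with positive capacities in which $-d^\omega\ge b\,u_i^\omega$ for all $i$ and $\omega$.

(a) If $b$ is a positive integer, the threshold is $1-e^{-b}b^b/b!$.

(b) If $0\le b\le1$ and the capacities are equal within each scenario, the threshold is $\min\{b,\,1-1/e\}$.

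*Proof.* Put $\kappa_b=e^{-b}b^b/b!$ for integer $b$. This is the largest point mass of $\Pi(b)$, and $\mathbb E\min\{\Pi(b),b\}=b(1-\kappa_b)$.

For the upper bounds, apply Theorem 1 to two savings functions. The function $\min\{\chi^-,b\}$ has $\tilde f/\hat f=1-\kappa_b$ at $a=b$. This gives the bound in (a), and with $b=1$ it gives the bound $1-1/e$ in (b). For $b\le1$, the function $\min\{\chi^-,b+\chi^+\}$ has $\hat f\ge\theta$ and $\tilde f=b\theta+O(\theta^2)$ at $a=(\theta,\theta)$, as $\theta\to0$. Both functions are realized with unit capacities. Assigned arcs of $N^-$ earn 1 and the others earn 0, while assigned arcs of $N^+$ cost 0 and the others cost 1.

For the lower bounds, fix a scenario. Let $F_s(a)$ be the optimal profit with capacities $u_ia_i$ and $d=-s$. Matching the most profitable outflow with the cheapest supply gives

$$F_s(a)=\int_0^\infty\min\Big\{\sum_{i\in N^-:\,q_i>\theta}u_ia_i,\ \ s+\sum_{i\in N^+:\,q_i\le\theta}u_ia_i\Big\}\,d\theta.\tag{3}$$

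In each case we find a convex combination $G$ of such functions with $G=f$ at integer points and $\tilde f\ge\beta G$, where $\beta$ is the claimed threshold. The average of $G$ over the scenarios is concave, so it bounds the single-scenario relaxation, and it can be maximized by linear programming. Proposition 2 then completes the proof, after enumerating the choices for any type with a small budget.

Define $\phi_s(\sigma,\tau)=\mathbb E\min\{\Pi(\sigma),s+\Pi(\tau)\}$ and $D=\Pi(\sigma)-\Pi(\tau)$, with the two Poisson variables independent. The function $\phi_s$ is nondecreasing and concave in each argument. For integer $s$,

$$(\partial_\sigma+\partial_\tau)\phi_s=\Pr(D<s)+\Pr(D>s)=1-\Pr(D=s).\tag{4}$$

(a) Scale so that $d=-b$ and all $u_i\le1$, and take $G=F_b$. Thinning $\Pi(a_i)$ with retention probability $u_i$ gives $\Pi(u_ia_i)$, with conditional mean $u_i\Pi(a_i)$. By Jensen's inequality and (3), it therefore suffices to prove

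$$\phi_b(\sigma,\tau)\ge(1-\kappa_b)\min\{\sigma,b+\tau\}.$$

By monotonicity, we need only consider the segment $\tau=0$, $\sigma\le b$, and the ray $\sigma=b+\tau$. Equality holds at both ends of the segment, so concavity handles the segment. On the ray, $D$ is $\Pi(b)$ plus an independent variable. Thus $\Pr(D=b)\le\kappa_b$, and (4) gives the claim.

(b) Scale the capacities to 1, and let $s=-d\ge b$. If $s\ge1$, use (a) with $b=1$. Otherwise take $G=(1-s)F_0+sF_1$, which equals $F_s$ at integer points by (3). It suffices to prove

$$\phi_s(\sigma,\tau)\ge\min\{s,1-1/e\}\big[(1-s)\min\{\sigma,\tau\}+s\min\{\sigma,1+\tau\}\big].$$

By monotonicity we may assume $(\sigma-1)^+\le\tau\le\sigma$. The bracket is affine in $\tau$ on this interval, so by concavity we need only check its ends.

If $\tau=0$ and $\sigma\le1$, then $\phi_s=s(1-e^{-\sigma})\ge(1-1/e)s\sigma$. Along the rays $\sigma=1+\tau$ and $\sigma=\tau$, the bracket grows at rate 1, while $\phi_s=(1-s)\phi_0+s\phi_1$ grows at rate

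$$1-(1-s)\Pr(D=0)-s\Pr(D=1).$$

On the first ray, both probabilities are at most $1/e$. On the second, symmetry gives $\Pr(D=0)+2\Pr(D=1)\le1$, so the rate is at least $s$ when $s\le2/3$. When $s>2/3$, we have $\phi_s(\sigma,\sigma)\ge\phi_{2/3}(\sigma,\sigma)\ge2\sigma/3$, which suffices. □

For $d^\omega<0$, every single-scenario facet of (1) is a facet of the stochastic SNF polytope [22, Corollary 2]. For the two classes above, Corollary 2 gives the exact worst-case strength of these facets. Theorem 1 also identifies complementarity as the obstruction to a constant ratio.

**Corollary 3.** Let $\mathcal Q$ be a finite tractable family of bounded templates. Suppose that every template satisfies $f(\chi)=0$ whenever $f(e_i)=0$ for all $i$ in the support of $\chi$. Then (B) has a constant-factor approximation. Otherwise, every constant factor is NP-hard.

*Proof.* Let $P=\{i\mid f(e_i)>0\}$. Under the condition, either $f=0$, or $\hat f(a)\le(\sup f)\min\{1,a(P)\}$ and $\tilde f(a)\ge(1-e^{-a(P)})\min_{i\in P}f(e_i)$. Hence $\beta>0$. If $\chi$ violates the condition, then $\hat f(\theta\chi)\ge\theta f(\chi)$ and $\tilde f(\theta\chi)=O(\theta^2)$ as $\theta\to0$, so $\beta=0$. □

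Positive demands in (1) make some first-stage decisions infeasible, so Theorem 1 does not apply. Scaled independent rounding is still effective if it is followed by an alteration step, as in [7, 27].

**Theorem 2.** Consider minimizing a linear function with nonnegative coefficients over a nonempty set (1). Suppose each arc has positive capacity in at most $\Delta$ scenarios, where $1\le\Delta\le|\Omega|$. Then the optimal value is at most $\ln\Delta+11$ times the value of the single-scenario relaxation. There is also a randomized polynomial-time algorithm with expected ratio $\ln\Delta+12$.

*Proof.* See Appendix B. □

The leading term is optimal: set cover is a special case, so the ratio $(1-\varepsilon)\ln|\Omega|$ is NP-hard [12].

**Corollary 4.** Covering integer programs $\min\{c^{\mathrm T}x\mid Ux\ge d,\ x\le v,\ x\in\mathbb Z^n_+\}$, with nonnegative rational data and at most $\Delta$ nonzeros per column of $U$, have a randomized polynomial-time $(\ln\Delta+12)$-approximation.

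*Proof.* Write each $x_j$ as a weighted sum of logarithmically many binary variables whose possible values are exactly $0,\dots,\lfloor v_j\rfloor$. This preserves $\Delta$. Now treat each row as a scenario with $N^-=\varnothing$ and zero flow costs. □

## 5. Conclusion and Future Work

For capacity programs with random availability, the worst-case gap of the single-scenario relaxation is a Poisson constant of the deterministic recourse functions. Unless P = NP, no polynomial-time method has a better guarantee.

These are worst-case statements over all availability matrices. Multi-scenario inequalities may still help on particular instances, and they may improve the guarantee when the matrices have additional structure. Identifying such structure is a natural next step. Another is to remove (A2), which can fail when general integer variables occur in both stages.

## A. Proof of Main Result

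A *label cover instance* is a bipartite multigraph on $V\cup W$, regular on $V$, with a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling gives each $v\in V$ a label in $\Sigma$ and each $w\in W$ a label in $\Gamma$. It satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$.

We use the following standard theorem [2, 26] (see [14] for regularity). For each $\eta>0$, there are finite alphabets and a polynomial-time reduction from SAT to label cover with two properties. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than a fraction $\eta$ of the edges.

The first lemma adds expansion, in the spirit of fortification [23].

**Lemma 1.** We may also require that a uniformly random edge $(v,w)$ satisfies

$$\operatorname{Var}\mathbb E[h(v)\mid w]\le\eta\operatorname{Var}h(v)\ \ \forall\,h:V\to\mathbb R,\qquad \Pr(v=v_0\mid w)\le\eta\ \ \forall\,v_0\in V.\tag{5}$$

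*Proof.* Assume $|V|\ge2$ and let $D\ge1/\eta$ be an integer. Replace $V$ by $V^D$ and $\Sigma$ by $\Sigma^D$. A random new edge is formed from a random old edge $e=(v,w)$ by placing $v$ in a uniform position and filling the other positions independently and uniformly. Its map applies $\pi_e$ to that position.

Satisfying labelings extend coordinatewise. A new labeling gives a random old labeling with the same expected value, by drawing the position and the other entries for each $v$.

Let $h_l(v)$ be the conditional mean of $h$ given that position $l$ holds $v$. Orthogonality gives $\sum_l\operatorname{Var}h_l\le\operatorname{Var}h$. Therefore

$$\operatorname{Var}\mathbb E[h\mid w]\le\operatorname{Var}\Big(\frac1D\sum_lh_l\Big)\le\frac1D\operatorname{Var}h.$$

Given $w$, each tuple has probability at most $2^{1-D}\le\eta$. □

For the next lemma, fix finitely many templates $Q_s$, rational probabilities $p_s$, and finitely supported rational distributions $\mu_s$ with means $a_s$. Also fix $L\ge1$ and $\varepsilon>0$, and put

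$$g^*=\sum_sp_s\,\mathbb E_{\mu_s}f_s.$$

We consider scenario systems in which the scenarios using $Q_s$ have total probability $p_s$. Such a system, together with an integer $k$, is *Poisson-bounded* if

$$g(x)\le\sum_sp_s\tilde f_s(\lambda\circ a_s)+\varepsilon$$

for all $\lambda\in[0,L]^r$ and all $x\in\mathbb Z^J_+$ with $x(J_t)\le\lambda_tk$ for each $t$.

**Lemma 2.**

(a) For every sufficiently large $k$, there is a Poisson-bounded system with a point $\bar x\in[0,1]^J$ that has $\bar x(J_t)=k$ for all $t$ and relaxed savings at least $g^*-\varepsilon$. This holds even if the scenarios are convexified over $\{0,1\}^J$.

(b) There is a polynomial-time reduction from SAT to such systems with the following properties. If the formula is satisfiable, some binary $x$ with $x(J_t)=k$ for all $t$ has $g(x)\ge g^*-\varepsilon$. Otherwise, the system is Poisson-bounded.

*Proof.* Rescale the templates and $\varepsilon$ so that all increments are at most 1. Let $M\ge1$ be an integer bound on $|\chi|$ over the supports of the $\mu_s$.

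**Part (a).** Take $m$ variables of each type. To draw a scenario, choose $s$ with probability $p_s$. Then, independently for each variable, assign it to resource $i$ of its type with probability $a_{s,i}/k$, and leave it unassigned with the remaining probability. By Proposition 1(b), the system is Poisson-bounded once $k\ge M$ and $LM^2/k\le\varepsilon$.

Let $\bar x_j=k/m$ for all $j$, and fix $\delta>0$. With probability tending to 1 as $m\to\infty$, we have $A\bar x\ge(1-\delta)a_s$, and each resource with $a_{s,i}>0$ has at least $M$ assigned variables. In such a scenario, draw $\chi$ from $\mu_s$ with probability $1-\delta$, and let $\chi=0$ otherwise. For each $i$, set to 1 a uniformly random set of $\chi_i$ variables assigned to $i$. The mean of this binary vector is at most $\bar x$, and it can be raised to $\bar x$ by setting further variables to 1. Hence the relaxed savings in this scenario are at least $(1-\delta)\mathbb E_{\mu_s}f_s$. Take $\delta$ small and $m$ large.

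**Part (b): construction.** As in [3, 14], we attach a gadget to a group of edges with a common endpoint. Here each resource receives its own edges, and the size of the group is drawn from many widely separated scales.

Let $1/\gamma$ be a large integer, and put

$$\mathcal K=\{M\gamma^{-2j}\mid j=1,\dots,1/\gamma\},\qquad \eta=\gamma/(\max\mathcal K)^4.$$

Take the label cover instance of Lemma 1. The variables of type $t$ are the triples $(t,v,\sigma)$ with $v\in V$ and $\sigma\in\Sigma$, and $k=|V|$. A scenario is drawn in four steps.

1. Independently choose $s$ with probability $p_s$, a uniform $K\in\mathcal K$, and the endpoint $w\in W$ of a uniform edge. Write $f,\mu,a,n$ for the data belonging to $s$.
2. For each *slot* $(i,h)\in[n]\times[K]$, independently choose a uniform edge at $w$. Let $v_{ih}$ be its other endpoint and $\pi_{ih}$ its map.
3. Independently for each $\tau\in\Gamma$, draw $\chi^\tau$ from $\mu$. For each $i$, choose a uniform subset $B_i^\tau\subseteq[K]$ of size $\chi_i^\tau$.
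4. Assign $(t(i),v_{ih},\sigma)$ to resource $i$ whenever $h\in B_i^{\pi_{ih}(\sigma)}$. If two slots have the same vertex, set $A=0$ instead.

Since $\mathcal K$ and the alphabets are fixed, the scenarios and their probabilities can be listed in polynomial time. For a first-stage vector $x$, define

$$\chi_i=\sum_{h\in[K]}\sum_{\sigma\in\Sigma}x_{t(i),v_{ih},\sigma}\,\mathbf 1\big[h\in B_i^{\pi_{ih}(\sigma)}\big].\tag{6}$$

Then $Ax=\chi$ unless two slots share a vertex, in which case $Ax=0$. By (5), the latter event has probability at most $n^2K^2\eta=O(\gamma)$. Here and below, implied constants depend only on $r$, $L$, $M$ and the dimensions of the templates.

**Satisfiable formulas.** Take a labeling that satisfies every edge, and let $x_{t,v,\sigma}=1$ exactly when $\sigma$ is the label of $v$. Then (6) gives $\chi=\chi^\tau$, where $\tau$ is the label of $w$. Hence $g(x)\ge g^*-O(\gamma)$.

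**Unsatisfiable formulas.** Fix $\lambda$ and $x$ as in the definition of Poisson-boundedness, and condition on $s$. Since $f(Ax)\le f(\chi)$, it suffices to prove $\mathbb Ef(\chi)\le\tilde f(\lambda\circ a)+\varepsilon$.

Let $m_t(v)=\sum_\sigma x_{t,v,\sigma}$ and $m(v)=\sum_tm_t(v)$. For uniform $v$, we have $\mathbb Em_t(v)\le\lambda_t$ and $\mathbb Em(v)\le rL$. Each $v_{ih}$ is uniform, and $\Pr(h\in B_i^\tau)=a_i/K$. Thus $\mathbb E\chi\le\lambda\circ a$.

We first remove the linear part of $f$. By (A2), the increments of $f$ along any line in direction $e_i$ decrease to a limit $\ell_i\ge0$. By (A3), this limit is the same for all such lines. Hence $f(\chi)-\ell^{\mathrm T}\chi$ is still nondecreasing and coordinatewise concave, with increments at most 1. The linear part satisfies the required inequality without error, so we may assume $\ell=0$.

For each $\delta>0$ there is then a constant $C_\delta$, depending only on $\delta$ and the templates, with $f(ze_i)\le\delta z+C_\delta$ for all $z$ and $i$. Separating a largest coordinate from the others gives

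$$f(\zeta)\le\delta|\zeta|+C_\delta\mathbf 1[\zeta\ne0]+\sum_{i\ne i'}\min\{\zeta_i,\zeta_{i'}\}\qquad\forall\,\zeta\in\mathbb Z^n_+.\tag{7}$$

Call a vertex $v$, and any slot holding it, *light* if $m(v)\le\gamma K$, *heavy* if $m(v)>K/\gamma$, and *medium* otherwise. Split (6) accordingly as $\chi=\chi^{\rm lt}+\chi^{\rm md}+\chi^{\rm hv}$. Split $K^{-1}\sum_hm_{t(i)}(v_{ih})$ in the same way as $Y_i^{\rm lt}+Y_i^{\rm md}+Y_i^{\rm hv}$. Given Steps 1 and 2, each part of $\chi_i$ has mean $a_i$ times the corresponding $Y_i$.

The *list* of $v$ is the set of labels $\sigma$ with $x_{t,v,\sigma}>0$ for some $t$. Let $\mathcal B$ be the event that some slot is heavy, or that the lists of two light slots have intersecting images under their maps. This event is determined by Steps 1 and 2. We need four estimates.

*(i)* $\mathbb E(Y_i^{\rm lt}-\lambda_{t(i)})^+=O(\sqrt\gamma)$.

Given $K$, the function $m_{t(i)}\mathbf 1[\text{light}]$ has mean at most $\lambda_{t(i)}$ and second moment at most $\gamma KL$. The slots are independent given $w$. By (5) and the law of total variance, $\operatorname{Var}Y_i^{\rm lt}\le(\eta+1/K)\gamma KL=O(\gamma)$.

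*(ii)* $\mathbb EY_i^{\rm md}=O(\gamma)$.

The intervals $(\gamma K,K/\gamma]$ for $K\in\mathcal K$ are disjoint. Each vertex is therefore medium with probability at most $\gamma$ over the choice of $K$.

*(iii)* $\Pr(\mathcal B)=O(\gamma)$.

Fix $K$. By Markov's inequality, each of the $nK$ slots is heavy with probability at most $rL\gamma/K$. Let $q$ be the probability that two given slots are light and have intersecting images. Label each $v$ with a uniform element of its list. Label each $w$ by choosing a uniform incident edge and applying its map to an independent uniform element of its endpoint's list. Use arbitrary labels for empty lists. A light list has at most $K$ elements, so this labeling satisfies an expected fraction at least $q/K^2$ of the edges. Hence $q\le\eta K^2$, and the union bound over pairs of slots is at most $n^2K^4\eta=O(\gamma)$.

*(iv)* $\mathbb E\min\{Y_i^{\rm hv},Y_{i'}^{\rm hv}\}=O(\gamma)$ for $i\ne i'$.

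Fix $K$, and let $m^{\rm hv}=m\,\mathbf 1[\text{heavy}]$ and $P_\theta=\Pr(m^{\rm hv}(v)>\theta)$. Then $P_\theta\le rL\gamma/K$ for $\theta\ge0$, and $\int_0^\infty P_\theta\,d\theta\le rL$. For the vertices $v,v'$ of two distinct slots, applying (5) to indicator functions gives

$$\mathbb E\min\{m^{\rm hv}(v),m^{\rm hv}(v')\}\le\int_0^\infty(P_\theta^2+\eta P_\theta)\,d\theta=O(\gamma/K).$$

The estimate follows because

$$\min\{Y_i^{\rm hv},Y_{i'}^{\rm hv}\}\le\frac1K\sum_{h,h'}\min\{m^{\rm hv}(v_{ih}),m^{\rm hv}(v_{i'h'})\}.$$

We now combine the estimates. Outside $\mathcal B$ we have $\chi^{\rm hv}=0$. Since $f$ is 1-Lipschitz,

$$f(\chi)\le f(\chi^{\rm lt})\mathbf 1_{\mathcal B^c}+|\chi^{\rm lt}|\mathbf 1_{\mathcal B}+|\chi^{\rm md}|+f(\chi^{\rm hv}).$$

The second term has mean $O(\sqrt\gamma)$ by (i) and (iii). The third has mean $O(\gamma)$ by (ii). The fourth has mean $O(\delta+C_\delta\gamma+\gamma)$ by (7), (iii), (iv) and the concavity of the minimum.

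For the first term, condition on an outcome of Steps 1 and 2 outside $\mathcal B$. Each $\tau\in\Gamma$ then contributes to $\chi^{\rm lt}$ through at most one slot $(i,h)$. Its contribution is a fixed integer multiple of $\mathbf 1[h\in B_i^\tau]e_i$, and these vectors are independent for different $\tau$. Proposition 1(b) applies with $u=M/K\le\gamma^2$. It bounds the conditional mean of $f(\chi^{\rm lt})$ by

$$\tilde f(\lambda\circ a)+M\sum_i(Y_i^{\rm lt}-\lambda_{t(i)})^++\gamma^2M\sum_iY_i^{\rm lt}.$$

Using (i) again, we obtain

$$\mathbb Ef(\chi)\le\tilde f(\lambda\circ a)+O(\delta+C_\delta\gamma+\sqrt\gamma).$$

Choosing first $\delta$ and then $\gamma$ sufficiently small completes the proof. □

The last lemma turns the failure of (2) into a finite certificate.

**Lemma 3.** Suppose the templates are nonnegative and $1\le\rho<\alpha(\mathcal Q)$. Then there are finitely many triples $(Q_s,\mu_s,p_s)$ as above, and positive rationals $w_1,\dots,w_r$, such that

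$$I:=\inf_{\lambda\ge0}\Big[\sum_tw_t\lambda_t+\sum_sp_s\tilde Q_s(\lambda\circ a_s)\Big]>\rho\Big[\sum_tw_t+\sum_sp_s\mathbb E_{\mu_s}Q_s\Big]=:\rho I_0.$$

*Proof.* The distributions of $\Lambda$ with $\mathbb E\Lambda_t\le\rho$ for all $t$ form a weakly compact set. Each $\tilde Q$ is bounded and continuous. Hence, for a finitely supported rational $\mu$ with mean $a$, the constraint $\mathbb E\tilde Q(\Lambda\circ a)\le\rho\,\mathbb E_\mu Q$ is weakly closed. By continuity in $\mu$, these constraints together imply (2). They are therefore inconsistent, and by compactness so is a finite subfamily, which we index by $s$.

Consider the set of vectors that dominate $\big((\mathbb E\Lambda_t)_t,(\mathbb E\tilde Q_s(\Lambda\circ a_s))_s\big)$ for some $\Lambda$. It is convex, it is closed by the same compactness, and it omits $\rho\big(\mathbf 1,(\mathbb E_{\mu_s}Q_s)_s\big)$. Strict separation gives nonnegative weights satisfying the stated inequality. Increase them slightly to positive rationals, and rescale so that $\sum_sp_s=1$. □

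*Proof of Theorem 1.*

**Rounding for (C).** Let $\rho$ and $\Lambda$ satisfy (2). Let $\bar x$ solve the relaxation, and let $C_t$ be its first-stage cost on type $t$. By Proposition 1(a), independently rounding $\lambda\circ\bar x$ has expected cost at most

$$\Phi(\lambda)=\sum_t\lambda_tC_t+\sum_\omega\Pr(\omega)\,\tilde Q^\omega(\lambda\circ A^\omega\bar x).$$

By (2), $\mathbb E\Phi(\Lambda)\le\rho\hat z$. Hence some $\lambda$ has $\Phi(\lambda)\le\rho\hat z$, and $z^*\le\rho\hat z$.

If $C_t=0$, then $\bar x$ vanishes on $J_t$ and $\lambda_t$ is irrelevant. For the other types, increase $\lambda_tC_t$ to a multiple of $\varepsilon\hat z/r$. This increases $\Phi$ by at most $\varepsilon\hat z$. Since $\lambda_tC_t\le\rho\hat z$, only $(\lceil\rho r/\varepsilon\rceil+1)^r$ vectors can result. The algorithm tries them all and returns the best solution, which has expected cost at most $(\rho+\varepsilon)\hat z$.

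**Rounding for (B).** Apply Proposition 2 with $G(x)=\sum_\omega\Pr(\omega)\hat f^\omega(A^\omega x)$. If all budgets are at least $r/\delta^3$, it gives $z^*\ge(\beta-2\delta)\hat z$. In general, enumerate the polynomially many integer choices on the types with smaller budgets, solve the relaxation for each, and round the best point.

If $\mathcal Q$ is finite, the joint distribution of $A^\omega X$ and the totals $X(J_t)$ has polynomial support and can be computed by dynamic programming. Both algorithms can then be derandomized by conditional expectations.

**Gap and hardness for (B).** Let $\beta<\rho\le1$. By the definition of $\beta$ and continuity, some template and some finitely supported rational $\mu$ with mean $a$ satisfy $\tilde f(a)<\rho\,\mathbb E_\mu f$. Apply Lemma 2 to this pair, with $L=1$, all budgets equal to $k$, and $\varepsilon$ so small that

$$\tilde f(a)+\varepsilon<\rho(\mathbb E_\mu f-\varepsilon).$$

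Part (a) gives $z^*<\rho\hat z$ for all large $k$, and Part (b) gives NP-hardness of the ratio $\rho$. The good solutions in Lemma 2 use only binary vectors, while Poisson-boundedness covers all integer vectors. Both conclusions therefore also hold in the binary version.

**Gap and hardness for (C).** Let $1\le\rho<\alpha$, and take the data of Lemma 3. Choose $L\ge\max\{1,I/\min_tw_t\}$, and choose $\varepsilon$ with $I-\varepsilon>\rho(I_0+\varepsilon)$. In the systems of Lemma 2, give each variable of type $t$ the cost $w_t/k$.

Consider an integer $x$ in a Poisson-bounded system, and put $\lambda_t=x(J_t)/k$. If some $\lambda_t>L$, the first-stage cost alone is at least $I$. Otherwise, the total cost is at least

$$\sum_tw_t\lambda_t+\sum_sp_s\tilde Q_s(\lambda\circ a_s)-\varepsilon\ge I-\varepsilon.$$

The fractional point of Lemma 2(a) and the binary point of Lemma 2(b) each cost at most $I_0+\varepsilon$. Thus the gap exceeds $\rho$, and the ratio $\rho$ is NP-hard. □

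## B. Proof of Theorem 2

A direct Chernoff bound for the probability in the next lemma has order $\ell e^{-\ell}$. The factor $\ell$ is what produces a $\ln\ln\Delta$ term. We remove it by using a full convex decomposition of the single-scenario point.

**Lemma 4.** Let $\nu$ be a finitely supported measure of total mass $\ell$ on $\{y\in\mathbb R^n_+\mid\sum_iy_i\ge1\}$. Let $Z_1,\dots,Z_n\ge0$ be independent, with $\Pr(Z_i=s)\ge\nu(y_i=s)$ for all $s>0$. Then $\Pr(\sum_iZ_i<1)\le e^{9-\ell}$.

*Proof.* By independently resetting values to zero, we may assume $\Pr(Z_i=s)=\nu(y_i=s)$ for $s>0$. An *item* is a pair $(i,s)$ with $s>0$ for which this probability is positive. Number the items so that their sizes satisfy $s_1\ge\dots\ge s_m$. Let $p_j$ be their probabilities, and put $P_j=p_1+\dots+p_j$. Regard each $y$, and also $Z$, as a set of items. The vectors $y$ with no item of index at most $j$ have mass at least $(\ell-P_j)^+$. Since $p_j\le1$,

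$$\sum_jp_je^{-|P_j-\ell|/4}\le e^{1/4}\int_{\mathbb R}e^{-|\theta|/4}\,d\theta<11.\tag{8}$$

We split the event $\sum_iZ_i<1$ into three cases.

*No item is selected.* This has probability at most $e^{-P_m}\le e^{-\ell}$.

*Only item $j$ is selected, and $s_j<1$.* A vector $y$ with no item of index at most $j$ has at least two items. Thus $P_m\ge\ell+(\ell-P_j)^+$. Also $P_m\ge P_j$. The probability is therefore at most

$$p_je^{1-P_m}\le e^{1-\ell}p_je^{-|P_j-\ell|}.$$

*The first two selected items are $j<j'$, and $s_j+s_{j'}<1$.* Define $\psi_l=1$ for $l\le j'$, and $\psi_l=1-16^{-s_l/(1-s_j)}$ for $l>j'$. The other selected items have indices above $j'$ and total size below $1-s_j$, so the product of their values $1-\psi_l$ is at least $1/16$. The items belonging to any one coordinate have total probability at most 1. By independence and Markov's inequality, the probability of this case is at most

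$$16\,p_jp_{j'}\,e^{2-\Psi},\qquad\text{where }\Psi=\sum_lp_l\psi_l=\int\sum_{l\in y}\psi_l\,d\nu(y).$$

If $y$ has an item of index at most $j$, the integrand is at least 1. Otherwise it is at least $3/2$, as we see by counting the items of $y$ with index at most $j'$:

- If there are at least two, the integrand is at least 2.
- If there is exactly one, the other items have total size at least $1-s_j$. By subadditivity, they contribute at least $15/16$.
- If there is none, all items have size at most $1/2$. Then $\psi_l\ge1-16^{-s_l}\ge\frac32s_l$, and the sizes sum to at least 1.

Hence $\Psi\ge\ell+\frac12(\ell-P_j)^+$. Also $\Psi\ge P_{j'}$. Since $P_j\le P_{j'}$, these two bounds give

$$\Psi\ge\ell+\tfrac14|P_j-\ell|+\tfrac14|P_{j'}-\ell|.$$

Summing the three cases with (8) gives at most $(1+11e+8e^2\cdot11^2)e^{-\ell}<e^{9-\ell}$. □

*Proof of Theorem 2.* Absorb the scenario probabilities into the flow costs $q^\omega$. Since costs are nonnegative, we may delete the arcs of $N^-$. A solution of the relaxation gives a vector $\bar x$ and, for each $\omega$, a finitely supported distribution $\mu_\omega$ on feasible flows with $\mu_\omega(y_i>0)\le\bar x_i$. Its value is

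$$\bar z=c^{\mathrm T}\bar x+\sum_\omega\mathbb E_{\mu_\omega}(q^\omega)^{\mathrm T}y.$$

Let $\lambda=\ln\Delta+10$ and $H=\{i\mid\lambda\bar x_i\ge1\}$. Open every arc of $H$, and open each other arc independently with probability $\lambda\bar x_i$.

Fix $\omega$, and let $h$ be the least number with $\mu_\omega(y(H)\le h)\ge1-1/\lambda$. Then $\mu_\omega(y(H)\ge h)\ge1/\lambda$. Hence some flow in the support sends at least $h$ through $H$, at a cost on $H$ of at most $\lambda$ times the mean cost on $H$. Use this flow on $H$. On each open arc $i\notin H$, independently send $s>0$ units with probability $\mu_\omega(y_i=s)/\bar x_i$. The total expected cost so far, over all scenarios, is at most $\lambda\bar z$.

If $h\ge d^\omega$, the demand is met. Otherwise, apply Lemma 4 to the arcs outside $H$, with flows divided by $d^\omega-h$ and with $\nu$ the restriction of $\lambda\mu_\omega$ to $\{y(H)\le h\}$. This measure has mass at least $\lambda-1$. The demand is therefore missed with probability at most $e^{10-\lambda}=1/\Delta$.

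When it is missed, replace the flow of scenario $\omega$ by a fresh sample from $\mu_\omega$, and open the arcs that the sample uses. The expected cost of all repairs is at most

$$\frac1\Delta\sum_\omega\Big(\sum_{i:\,u_i^\omega>0}c_i\bar x_i+\mathbb E_{\mu_\omega}(q^\omega)^{\mathrm T}y\Big)\le\bar z.$$

The final solution is feasible and has expected cost at most $(\ln\Delta+11)\bar z$.

It remains to compute $\bar x$ and the $\mu_\omega$. The linear program in these variables has a dual that maximizes $\sum_\omega\theta_\omega$ subject to $\theta,\pi\ge0$, $\sum_\omega\pi^\omega\le c$, and

$$\theta_\omega\le\sum_{i:\,y_i>0}\pi_i^\omega+(q^\omega)^{\mathrm T}y\qquad\text{for every feasible flow }y\text{ of scenario }\omega.$$

Separation is a deterministic single-node fixed-charge problem. This is a capacitated lot-sizing problem with all demand in the last period, so it has a fully polynomial approximation scheme [17]. If a $(1+\varepsilon)$-approximation finds no violated constraint, then $(\theta/(1+\varepsilon),\pi)$ is dual feasible. The ellipsoid method with approximate separation [18] therefore yields, in polynomial time, a primal solution of polynomial support with $\bar z\le(1+\varepsilon)\hat z$. Taking $\varepsilon\le1/(\ln\Delta+11)$ gives the ratio $\ln\Delta+12$. □
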